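# Empirical Bayes scaling of log-concave priors by the deviance information criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choosing the scale of a Gaussian prior by marginal likelihood, or through a hyperprior, can give a slower rate than the best deterministic scale. We show that in the Gaussian white noise model with known noise level this loss can be avoided for every log-concave prior. Let the scale minimize the deviance information criterion over $[e^{-n},e^n]$. Then the squared error of the posterior mean is at most $1+\varepsilon$ times its value at the best scale in hindsight, plus a remainder of order $(\log n)/n$ for fixed $\varepsilon$ and a truth of bounded norm. With the penalty doubled, the same holds for the full posterior. No smoothness, prior mass or entropy condition is needed, and no estimator has a smaller order of remainder uniformly over log-concave priors. We also determine the posterior risk of any log-concave prior up to universal factors. As an application, a Laplace series prior with one tuned scale attains the minimax rate over Sobolev balls of every order and over a range of spatially inhomogeneous Besov balls.

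**AMS subject classifications:** Primary 62G05, 62C12; secondary 62G20.

**Keywords and phrases:** Adaptation, deviance information criterion, Gaussian white noise, log-concave prior, oracle inequality, unbiased risk estimation.

## 1. Introduction

A nonparametric prior usually comes with a scale parameter, whose value decides how much the posterior smooths. The two standard ways of setting it, empirical and hierarchical Bayes, both rely on the marginal likelihood. One would hope that they do about as well as an *oracle*, who knows the true parameter and picks the best scale for it.

Szabó, van der Vaart and van Zanten [21] showed that they need not. For a Gaussian prior of regularity $\alpha$ and a truth of regularity $\beta$, the oracle attains the minimax rate for all $\beta<1+2\alpha$. The marginal likelihood attains it only for $\beta<\alpha+1/2$, and an inverse Gamma hyperprior does no better. A related effect for smoothing splines goes back to Wahba [23]. The later theory of Rousseau and Szabó [17] and Agapiou and Savva [1] covers other priors, with rates governed by the prior mass near the truth. For Laplace priors the resulting rate stops improving at $\beta=\alpha+1$. The authors of [21] suggested looking for other empirical Bayes schemes.

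The gap has a general explanation. The expected log marginal likelihood measures the risk of the posterior mean accumulated over all sample sizes up to $n$ (see [22], and the "catch-up phenomenon" of [10]). The oracle is concerned only with the risk at $n$. This suggests minimizing an estimate of the current risk. The deviance information criterion (DIC) of [19] is one. It is computed from posterior moments, and in the Gaussian model it coincides, up to an additive constant, with Stein's unbiased risk estimate [20] for the posterior mean.

For Gaussian priors the posterior mean is linear, and this remedy is well understood through the work of Li [15] and Kneip [13]; see [18] for its use in empirical Bayes. Much less is known for nonlinear estimators. Bellec and Zhang [3] give oracle inequalities for selection among finitely many Lipschitz estimators. Their bounds rest on variances, and grow as a power of the number of candidates. Ghosh, Ignatiadis, Koehler and Lee [11] obtain fast rates for rules that denoise each coordinate separately.

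In this paper we prove that DIC follows the oracle for *every log-concave prior*, at every truth and sample size, with leading constant arbitrarily close to one and a logarithmic remainder. The class includes Gaussian and Laplace series priors, proper total variation priors, and their restrictions to convex sets. The coordinates may be dependent and the dimension infinite. The oracle may even look at the data, so that the comparison includes every other way of choosing, or averaging over, the scale in the given range.

The main new ingredient is a reverse Poincaré inequality. Under a log-concave prior, the mean squared Hilbert–Schmidt norm of the derivative of the posterior mean is at most 13 times its risk, at unit noise level. The error of DIC is therefore controlled by the loss that DIC estimates. This is a property of posterior means: it fails for posterior modes under the same priors.

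Section 2 states the results and Section 3 gives examples. The proofs are in Sections 4–8. Our results concern Gaussian noise of known level and squared error loss; we do not study the coverage of credible sets.

The notation $a\lesssim b$ means that $a\le Kb$ for a constant $K$, which is universal except in Section 3.

## 2. Main results

### 2.1. Setup

We observe
$$X_k=\theta_{0,k}+\frac1{\sqrt n}Z_k,\qquad k=1,2,\ldots,\tag{2.1}$$
where $\theta_0\in\ell^2$ and the $Z_k$ are independent standard normal variables. Probabilities and expectations under (2.1) are written $\mathrm P_0$ and $\mathrm E_0$.

A Borel probability measure $\Pi$ on $\ell^2$ is *log-concave* if, for every $d$, the law of the first $d$ coordinates has a log-concave density on an affine subspace of $\mathbb R^d$. Point masses are allowed. Linear maps preserve log-concavity. Hence Gaussian linear regression with known variance, an arbitrary fixed design and prediction loss is a special case of what follows.

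The deviance and the posterior are
$$D(\theta)=n\|\theta\|^2-2n\langle X,\theta\rangle,\qquad \Pi(d\theta\mid X)\propto e^{-D(\theta)/2}\,\Pi(d\theta).$$
Here the series $\langle X,\theta\rangle=\sum_kX_k\theta_k$ converges for $\mathrm P_0\otimes\Pi$-almost all $(X,\theta)$. Let $\hat\theta$ be the posterior mean and $s^2=\int\|\theta-\hat\theta\|^2\,\Pi(d\theta\mid X)$ the posterior spread. For $\gamma\in[0,1]$ define a loss and a criterion by
$$L_\gamma(\Pi)=\|\hat\theta-\theta_0\|^2+\gamma s^2,\qquad
C_\gamma(\Pi)=\int D(\theta)\,\Pi(d\theta\mid X)+(1+\gamma)\,ns^2 .$$

The quantity $ns^2$ is the effective number of parameters $p_D$ of [19]. Thus $C_0$ is the DIC, and its target $L_0$ is the loss of the posterior mean. The criterion $C_1$ is DIC with its penalty doubled, a variant considered in parametric models (cf. [2]). Its target
$$L_1(\Pi)=\int\|\theta-\theta_0\|^2\,\Pi(d\theta\mid X)$$
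controls posterior contraction by Markov's inequality.

Since $D(\theta)-D(\theta_0)=n\|\theta-\theta_0\|^2-2\sqrt n\langle Z,\theta-\theta_0\rangle$, we have
$$C_\gamma(\Pi)=D(\theta_0)+nL_\gamma(\Pi)-2\Delta(\Pi),\tag{2.2}$$
where
$$\Delta(\Pi)=\sqrt n\int\langle Z,\theta-\theta_0\rangle\,\Pi(d\theta\mid X)-ns^2 .$$
The term $D(\theta_0)$ is common to all priors, so $\Delta$ is the only error made in comparing them.

Given a log-concave $\Pi$, let $\Pi_\tau$ be the law of $\tau W$ for $W\sim\Pi$. We define $\hat\tau_n$ as the smallest minimizer of $\tau\mapsto C_\gamma(\Pi_\tau)$ on
$$I_n=[e^{-n},e^n].$$
It exists almost surely, by Lemma A.2. The empirical Bayes posterior is $\Pi_\tau(\cdot\mid X)$ evaluated at $\tau=\hat\tau_n$.

### 2.2. Main results

The first theorem says that the error $\Delta$ has the size of the square root of $nL_0$, with exponential tails.

**Theorem 2.1.** *For every log-concave prior $\Pi$, every $\theta_0\in\ell^2$, every $n>0$ and $|t|\le1/50$,*
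$$\mathrm E_0\exp\big(t\Delta(\Pi)-53\,t^2\,nL_0(\Pi)\big)\le2 .$$

Neither the dimension nor $p_D$ appears in this bound, although $p_D$ can be arbitrarily larger than $nL_0$. The next theorem is our main result.

**Theorem 2.2.** *There is a universal constant $K$ with the following property. Let $\Pi$ be log-concave, $\theta_0\in\ell^2$, $n\ge2$, $\gamma\in[0,1]$, $0<\varepsilon\le1$ and $x>0$. With $\mathrm P_0$-probability at least $1-e^{-x}$,*
$$L_\gamma(\Pi_{\hat\tau_n})\le(1+\varepsilon)\min_{\tau\in I_n}L_\gamma(\Pi_\tau)+\frac K{\varepsilon n}\Big(x+\log\frac{n(1+\|\theta_0\|)}{\varepsilon}\Big).$$

The procedure does not depend on $\varepsilon$ or $x$. Integrating over $x$ gives the same inequality in expectation, with $x$ replaced by 1. Consequently, for bounded $\|\theta_0\|$, the risk is at most $1+o(1)$ times the oracle risk $\inf_{\tau\in I_n}\mathrm E_0L_\gamma(\Pi_\tau)$ whenever the latter is of larger order than $(\log n)/n$.

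To turn this into a rate we need to know the oracle risk. For the full posterior it can be read off from the posterior that would be obtained from the noise-free observation $X=\theta_0$. Put
$$r_n^2(\Pi)=\frac{\int\|\theta-\theta_0\|^2e^{-n\|\theta-\theta_0\|^2/2}\,\Pi(d\theta)}{\int e^{-n\|\theta-\theta_0\|^2/2}\,\Pi(d\theta)} .$$

**Theorem 2.3.** *For every log-concave $\Pi$, every $\theta_0\in\ell^2$ and every $n>0$,*
$$\tfrac14\,r_n^2(\Pi)\le\mathrm E_0L_1(\Pi)\le12\,r_n^2(\Pi).$$

Measures such as the noise-free posterior appear in Catoni's localized upper bounds [7]. Here the bound is two-sided and concerns the ordinary posterior. The quantity $r_n$ depends on the relative prior weights of points at different distances from $\theta_0$. It can be small even when the prior mass near $\theta_0$ is too low for the usual contraction theorems to give that rate.

As $L_\gamma\le L_1$, the last two theorems give
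$$\mathrm E_0L_\gamma(\Pi_{\hat\tau_n})\lesssim\inf_{\tau\in I_n}r_n^2(\Pi_\tau)+\frac{\log\big(n(1+\|\theta_0\|)\big)}n .\tag{2.3}$$

For ordered linear smoothers no logarithm is needed [13]. For general log-concave priors it cannot be avoided by any method.

**Theorem 2.4.** *There are universal constants $c,K>0$ such that, for every sufficiently large $n$, there exist a log-concave prior $\Pi$ and a finite set $\Theta\subset\{\theta:\|\theta\|\le2\}$, both depending on $n$, with*
$$\max_{\theta_0\in\Theta}\ \inf_{1/2\le\tau\le1}\mathrm E_0L_1(\Pi_\tau)\le\frac Kn,\qquad
\inf_{\tilde\theta}\max_{\theta_0\in\Theta}\mathrm E_0\|\tilde\theta-\theta_0\|^2\ge\frac{c\log n}n .$$
*The last infimum is over all estimators.*

### 2.3. Hierarchical Bayes

A hyperprior on $I_n$ yields a posterior that is a mixture of the measures $\Pi_\tau(\cdot\mid X)$. Its integrated squared distance to $\theta_0$ is therefore at least $\min_{\tau\in I_n}L_1(\Pi_\tau)$. By Theorem 2.2, the posterior tuned by $C_1$ is at least as good as every such hierarchical posterior, up to the factor $1+\varepsilon$ and the remainder.

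Theorem 2.1 also allows averaging over hyperparameters of any kind, if the marginal likelihood is replaced by exponential weights. This device was used for projection estimators by Leung and Barron [14]. Let $(\Pi_\lambda)$ be a measurable family of log-concave priors and let $\pi$ be a probability measure for $\lambda$. For $0<\eta\le1/2$ set
$$\hat\pi(d\lambda)\propto\exp\Big(-\frac{\eta}{212}\,C_\gamma(\Pi_\lambda)\Big)\,\pi(d\lambda).$$
We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Theorem 2.5.** *Let $\theta_0\in\ell^2$ and $x>0$. With $\mathrm P_0$-probability at least $1-4e^{-x}$, simultaneously for all probability measures $\rho$,*
$$(1-\eta)\int L_\gamma(\Pi_\lambda)\,\hat\pi(d\lambda)\le(1+\eta)\int L_\gamma(\Pi_\lambda)\,\rho(d\lambda)+\frac{424\,\big(\mathrm{KL}(\rho,\pi)+x\big)}{\eta n}.$$
*If $\hat\lambda$ minimizes $C_\gamma$ over a family of $M$ log-concave priors, then with the same probability*
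$$(1-\eta)L_\gamma(\Pi_{\hat\lambda})\le(1+\eta)\min_\lambda L_\gamma(\Pi_\lambda)+\frac{424\,(\log M+x)}{\eta n}.$$

No relation between the priors is assumed. The index $\lambda$ may be a regularity, a length scale, a sparsity pattern or a convex constraint.

## 3. Some examples

### 3.1. Gaussian and Laplace priors

Let $W_k=k^{-1/2-\alpha}\xi_k$, where $\alpha>0$ and the $\xi_k$ are independent and identically distributed. If they are standard normal, then
$$r_n^2(\Pi_\tau)=\sum_k\Big((1-w_k)^2\theta_{0,k}^2+\frac{w_k}n\Big),\qquad w_k=\frac{n\tau^2}{n\tau^2+k^{1+2\alpha}}.$$
Thus (2.3) recovers the oracle range $\beta<1+2\alpha$ of [21], as the linear theory predicts.

If the $\xi_k$ have the Laplace density $e^{-|u|}/2$, there is no upper limit on $\beta$. For $1\le q\le2$ consider the Besov ball
$$\mathcal B^\beta_q(B)=\Big\{\theta:\ \Big(\sum_{2^j\le k<2^{j+1}}|\theta_k|^q\Big)^{1/q}\le B\,2^{-j(\beta+1/2-1/q)}\ \text{ for all }j\ge0\Big\}.$$
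For $q=2$ and suitable $B$ it contains any given Sobolev ball or hyperrectangle of order $\beta$.

**Corollary 3.1.** *Let $\Pi$ be the Laplace prior with a fixed $\alpha>0$, and let $\gamma\in[0,1]$. For $1\le q\le2$, $\beta>(2/q-1)(1+\alpha)$ and $B>0$, as $n\to\infty$,*
$$\sup_{\theta_0\in\mathcal B^\beta_q(B)}\mathrm E_0L_\gamma(\Pi_{\hat\tau_n})\lesssim n^{-2\beta/(1+2\beta)} .$$
*For $q=2$ this covers every $\beta>0$.*

This is the minimax rate [8], without a logarithmic factor. For comparison, the rate proved for marginal likelihood scaling in [1, Theorem 2.2] is minimax only if $\beta<\alpha+1$. For $q<2$, [1, Theorem 2.5] tunes both $\alpha$ and $\tau$, and with Laplace priors it loses a logarithmic factor if $q>1$. Whether both parameters must vary is left open there. In the range of the corollary the scale is enough.

*Proof.* The noise-free posterior is a product measure. With $b_k=\tau k^{-1/2-\alpha}$, its $k$th factor has density proportional to $\exp(-n(u-\theta_{0,k})^2/2-|u|/b_k)$. Let $\rho_k$ be the second moment of this factor about $\theta_{0,k}$, and put $h_k=1/(nb_k)$. Then
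$$\rho_k\le\theta_{0,k}^2+2b_k^2,\qquad\rho_k\le1/n+h_k^2 .$$
The first bound holds because reweighting the prior by a decreasing function of $(u-\theta_{0,k})^2$ lowers the mean of this quantity. For the second, the variance is at most $1/n$ by (4.1) below. The bias is at most $h_k$, because the derivative of the log density has mean zero.

Take $\nu=n^{1/(1+2\beta)}$ and $\tau=\nu^{1/2+\alpha}/\sqrt n$, which lies in $I_n$ for large $n$. Then $h_k=n^{-1/2}(k/\nu)^{1/2+\alpha}$. For $k\le\nu$ we have $\rho_k\le2/n$. For $k>\nu$,
$$\rho_k\le2b_k^2+2\min(\theta_{0,k}^2,h_k^2)\le2b_k^2+2|\theta_{0,k}|^qh_k^{2-q}.$$
The sum of the $b_k^2$ over $k>\nu$ is $\lesssim\nu/n$. Summing the last term over dyadic blocks gives at most a multiple of
$$n^{q/2-1}\nu^{-(2-q)(1/2+\alpha)}\sum_{j:\,2^{j+1}>\nu}2^{j((2-q)(1+\alpha)-q\beta)}\lesssim n^{q/2-1}\nu^{1-q(\beta+1/2)}=\frac\nu n .$$
Hence $r_n^2(\Pi_\tau)\lesssim\nu/n$. The ball is bounded in $\ell^2$ because $\beta>1/q-1/2$, and (2.3) completes the proof. □

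### 3.2. Posterior modes and priors that are not log-concave

The oracle inequality fails for posterior modes. Let $n=1$ and $\theta_0=0\in\mathbb R^d$. Compare the point mass at zero with the uniform prior on $[-\delta,\delta]^d$, where $\delta=d^{-1/3}$. The second mode has coordinates $g(Z_k)$, with $g$ the projection onto $[-\delta,\delta]$. The difference of Stein's risk estimates for the two modes is $\sum_k\psi(Z_k)$, where
$$\psi(z)=g(z)^2-2zg(z)+2\cdot1\{|z|<\delta\}.$$
Here $\mathrm E\psi\sim\delta^2$, $\operatorname{Var}\psi\sim8\delta/\sqrt{2\pi}$ and $\mathrm E|\psi|^3\lesssim\delta$. The mean and standard deviation of the sum are both of order $d^{1/3}$. By Lyapunov's theorem the second mode is selected with probability bounded away from zero. Its loss is $(1+o_P(1))d^{1/3}$, while the first has loss zero. For the posterior *means* of the same two priors, Theorem 2.5 shows that the selected loss is $O_P(1)$.

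Theorem 2.1 also fails without log-concavity. Let $n=d=1$, $\theta_0=0$, and let $\Pi$ be uniform on $\{-a,a\}$. Then $\hat\theta=a\tanh(aZ)$ and $s^2=a^2-\hat\theta^2$. On the event $|Z|\le a^{-2}$, with $a\ge1$, we have $L_0\le1$ and $\Delta\le2-a^2$. For any $t<0$ the expectation in the theorem therefore tends to infinity with $a$.

## 4. Proof of Theorem 2.1

In Sections 4–7 we multiply $X$, $\theta$ and $\theta_0$ by $\sqrt n$ and keep the same symbols. The noise level becomes one. The quantities $C_\gamma$ and $\Delta$ are unchanged, and $L_\gamma$ and $r_n^2$ are multiplied by $n$. By Lemma A.1 and Fatou's lemma it suffices to prove the theorem in $\mathbb R^d$.

Let $\mu_z$ be the posterior given $X=\theta_0+z$, and put
$$f(z)=\int\theta\,\mu_z(d\theta)-\theta_0 .$$
The measures $\mu_z$ form an exponential family in $z$. So $f$ is smooth, and its first three derivatives are the covariance matrix $\Sigma$ and the third and fourth cumulant tensors $T$ and $Q$ of $\mu_z$. For matrices and tensors $\|\cdot\|$ denotes the Hilbert–Schmidt norm. We set
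$$F=\|f\|,\qquad S=\|\Sigma\|,\qquad R=\mathrm E_0F^2,$$
where functions of $z$ inside expectations are evaluated at $Z$. In this notation $L_0=F^2$ and $\Delta=\langle Z,f\rangle-\operatorname{tr}\Sigma$.

On the affine hull of its support, $\mu_z$ has a density $e^{-U}$ with $U-\|\cdot\|^2/2$ convex. Every such measure $\mu$ satisfies the Poincaré inequality
$$\operatorname{Var}_\mu g\le\int\|\nabla g\|^2\,d\mu\tag{4.1}$$
(see [6, 4]). Applied to linear functions, this gives $0\le\Sigma\le I$. Hence $f$ and $F$ are 1-Lipschitz.

We first obtain an exponential inequality involving both $F$ and $S$, and then eliminate $S$.

### 4.1. A change of variables

We use the finite-dimensional form of Ramer's formula [16]. For $|u|\le1/2$ the map $uf$ is a strict contraction, so $z\mapsto z-uf(z)$ is a diffeomorphism of $\mathbb R^d$. Substituting it in the standard Gaussian integral gives
$$1=\mathrm E_0\Big[\exp\big(u\langle Z,f\rangle-u^2F^2/2\big)\det(I-u\Sigma)\Big].$$
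Since $\log(1-v)\ge-v-v^2$ for $|v|\le1/2$, the determinant is at least $\exp(-u\operatorname{tr}\Sigma-u^2S^2)$. Thus
$$\mathrm E_0\exp\big(u\Delta-u^2F^2/2-u^2S^2\big)\le1,\qquad|u|\le1/2.\tag{4.2}$$

### 4.2. A reverse Poincaré inequality

Expand $f=\sum_{k\ge0}f_k$ in Hermite polynomials, with $f_k$ the component of degree $k$, and let $a_k=\mathrm E_0\|f_k\|^2$. The first three derivatives of $f$ are bounded, by Lemma 4.1 (below). Therefore
$$\mathrm E_0\|\nabla^jf\|^2=\sum_kk(k-1)\cdots(k-j+1)\,a_k,\qquad j=1,2,3.\tag{4.3}$$
The same lemma gives $\|T\|^2\le12S^2$, and hence
$$\sum_kk^2a_k=\mathrm E_0\|T\|^2+\mathrm E_0S^2\le13\sum_kka_k .$$
By the Cauchy–Schwarz inequality, $(\sum_kka_k)^2\le R\sum_kk^2a_k$. We conclude that
$$\mathrm E_0S^2\le13R,\qquad\sum_kk^2a_k\le169R.\tag{4.4}$$

The ordering of eigenvalues in the next proof is a device from the literature on stochastic localization (see [9], and in particular [12]). We write $T[u]$ for the matrix with entries $\sum_kT_{ijk}u_k$, which is the derivative of $\Sigma$ in the direction $u$.

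**Lemma 4.1.** *For every $z,u\in\mathbb R^d$,*
$$\|T[u]\|\le2\|u\|,\qquad\|T\|^2\le12S^2,\qquad\|Q\|\lesssim S^2 .$$

*Proof.* Let $Y$ be a draw from $\mu_z$ minus its mean, so that $T=\mathrm EY^{\otimes3}$. For an orthogonal projection $P$ put $A=PT[u]P$. By the Cauchy–Schwarz inequality and (4.1),
$$\|A\|^2=\operatorname{Cov}\big(\langle u,Y\rangle,\,Y^{\mathsf T}AY\big)\le(u^{\mathsf T}\Sigma u)^{1/2}\big(4\,\mathrm E\|AY\|^2\big)^{1/2}.$$
As $\mathrm E\|AY\|^2\le\|P\Sigma P\|_{\rm op}\|A\|^2$, it follows that
$$\|PT[u]P\|^2\le4\,u^{\mathsf T}\Sigma u\,\|P\Sigma P\|_{\rm op}.\tag{4.5}$$
The choice $P=I$ gives the first assertion.

Next use an orthonormal eigenbasis $e_1,\ldots,e_d$ of $\Sigma$, with eigenvalues $\sigma_1\ge\cdots\ge\sigma_d$. Take $u=e_k$ and let $P$ project onto the span of $e_k,\ldots,e_d$. Then (4.5) reads
$$\sum_{i,j\ge k}T_{ijk}^2\le4\sigma_k^2 .$$
The tensor $T$ is symmetric, and the smallest index of a triple occupies one of three positions. Hence $\|T\|^2\le12\sum_k\sigma_k^2=12S^2$.

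Finally, $Q$ equals $\mathrm EY^{\otimes4}$ minus three permuted copies of $\Sigma\otimes\Sigma$, each of norm $S^2$. By Borell's lemma [5], $\mathrm EN(Y)^4\lesssim(\mathrm EN(Y)^2)^2$ for every seminorm $N$ and log-concave $Y$. Let $Y'$ be an independent copy of $Y$. Two applications of this inequality give
$$\|\mathrm EY^{\otimes4}\|^2=\mathrm E\langle Y,Y'\rangle^4\lesssim\mathrm E(Y'^{\mathsf T}\Sigma Y')^2\lesssim(\operatorname{tr}\Sigma^2)^2=S^4 .\qquad\square$$

### 4.3. Eliminating the derivative

By Lemma 4.1 the function $S$ is 2-Lipschitz. Thus $V=S-\sqrt{13}\,F$ is Lipschitz with constant $\kappa=2+\sqrt{13}$. Since $\operatorname{Var}_0F\le1$, (4.4) gives
$$\mathrm E_0V\le\sqrt{13}\,\big(\sqrt R-\mathrm E_0F\big)\le\sqrt{13}.$$
Let $G=(V-\sqrt{13})_+/\kappa$. Gaussian concentration gives $\mathrm P_0(G>y)\le e^{-y^2/2}$, and so $\mathrm E_0e^{aG^2}\le1/(1-2a)$ for $0\le a<1/2$. Moreover,
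$$S^2\le26F^2+2(\sqrt{13}+\kappa G)^2\le26F^2+52+126\,G^2 .$$

Now write
$$t\Delta-53t^2F^2=\tfrac12\big(2t\Delta-2t^2F^2-4t^2S^2\big)+2t^2(S^2-26F^2).$$
The Cauchy–Schwarz inequality and (4.2) with $u=2t$ yield, for $|t|\le1/50$,
$$\mathrm E_0e^{t\Delta-53t^2F^2}\le\Big(\mathrm E_0e^{4t^2(52+126G^2)}\Big)^{1/2}\le\Big(\frac{e^{208t^2}}{1-1008t^2}\Big)^{1/2}\le2 .$$
This proves the theorem.

## 5. Proof of Theorem 2.2

Put $\tau=e^v$. The objects of Section 4 now depend on $v$, and a dot denotes the derivative with respect to $v$. For $0<|t|\le1/200$ let
$$\Phi(v)=\exp\big(t\Delta(\Pi_\tau)-250\,t^2L_0(\Pi_\tau)\big).$$
We shall prove that, at unit noise level,
$$\mathrm E_0\sup_{|v|\le n}\Phi(v)\lesssim\frac{n(1+\|\theta_0\|)}{|t|}.\tag{5.1}$$

It suffices to do this in $\mathbb R^d$, where all quantities are smooth in $(v,z)$. Indeed, Lemma A.1 and Fatou's lemma then give the bound in $\ell^2$ for the maximum over any finite set of $v$. Monotone convergence and Lemma A.2 extend it to the interval.

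### 5.1. Dependence on the scale

The posterior of $W$ is proportional to $\exp(\tau\langle X,w\rangle-\tau^2\|w\|^2/2)\,\Pi(dw)$. Differentiating $\hat\theta=\tau\,\mathrm E(W\mid X)$ gives
$$\dot f=\hat\theta+\operatorname{Cov}_{\mu_z}\big(\theta,\ \langle X,\theta\rangle-\|\theta\|^2\big)=\hat\theta+\Sigma X-2\Sigma\hat\theta-\sum_i\partial_i^2f .$$
Substituting $\hat\theta=\theta_0+f$ and $X=\theta_0+z$, we find
$$\dot f=(I-\Sigma)\theta_0+(I-2\Sigma)f+\mathcal Nf,\tag{5.2}$$
where $\mathcal N=\sum_i(z_i\partial_i-\partial_i^2)$ is the operator that multiplies $f_k$ by $k$. Therefore, by (4.4),
$$\big(\mathrm E_0\|\dot f\|^2\big)^{1/2}\le\|\theta_0\|+14\sqrt R .$$

Differentiating (5.2) with respect to $z$ and using Lemma 4.1 gives
$$\|\nabla\dot f\|\le2\|\theta_0\|+4F+S+\|\nabla\mathcal Nf\| .$$
By (4.3) and the same lemma,
$$\mathrm E_0\|\nabla\mathcal Nf\|^2=\sum_kk^3a_k=\mathrm E_0\big(\|Q\|^2+3\|T\|^2+S^2\big)\lesssim\mathrm E_0(S^4+S^2)\lesssim(1+R)^2 .$$
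The last step uses (4.4) and the Gaussian Poincaré inequality $\operatorname{Var}_0(S^2)\le16\,\mathrm E_0S^2$.

If a vector field $g$ and its gradient are square integrable under the Gaussian measure, then
$$\mathrm E\big(\langle Z,g\rangle-\operatorname{div}g\big)^2\le\mathrm E\|g\|^2+\mathrm E\|\nabla g\|^2$$
(see [3, (2.6)]). We apply this to $\dot\Delta=\langle Z,\dot f\rangle-\operatorname{div}\dot f$ and conclude that
$$\Big(\mathrm E_0\big(|\dot\Delta|+\|\dot f\|\big)^2\Big)^{1/2}\lesssim1+\|\theta_0\|+R.\tag{5.3}$$

### 5.2. Uniform bound for the error of the criterion

Let $\Psi=\exp(t\Delta-212t^2F^2)$. Theorem 2.1, applied with $4t$, gives $\mathrm E_0\Psi^4\le2$. Since $\Phi=\Psi e^{-38t^2F^2}$,
$$|\dot\Phi|\le\Phi\big(|t||\dot\Delta|+500t^2F\|\dot f\|\big)\lesssim\frac{|t|\,\Psi}{1+t^2F^2}\big(|\dot\Delta|+\|\dot f\|\big)\le\frac{\Psi}{|t|(1+F^2)}\big(|\dot\Delta|+\|\dot f\|\big).$$

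Put $H=1+(F-\sqrt R)^2$. Then $1+R\le2H(1+F^2)$. Also $\mathrm E_0H^4\lesssim1$, because $F$ is 1-Lipschitz and $|\mathrm E_0F-\sqrt R|\le1$. Hölder's inequality with exponents $4,4,2$ and (5.3) now give
$$\mathrm E_0|\dot\Phi|\lesssim\frac{\mathrm E_0\big[\Psi H(|\dot\Delta|+\|\dot f\|)\big]}{|t|(1+R)}\lesssim\frac{1+\|\theta_0\|}{|t|}.$$
This bound does not depend on $v$. Since $\sup_{|v|\le n}\Phi(v)\le\Phi(0)+\int_{-n}^n|\dot\Phi|\,dv$ and $\mathrm E_0\Phi(0)\le2$, inequality (5.1) follows.

### 5.3. The oracle inequality

Return to the original noise level, so that $\|\theta_0\|$ in (5.1) becomes $\sqrt n\|\theta_0\|$. Let $t=\varepsilon/1500$, apply (5.1) with $t$ and $-t$, and use Markov's inequality. With probability at least $1-e^{-x}$,
$$|\Delta(\Pi_\tau)|\le250\,t\,nL_\gamma(\Pi_\tau)+y/t\qquad\text{for all }\tau\in I_n,$$
where $y\lesssim x+\log(n(1+\|\theta_0\|)/\varepsilon)$. On this event, (2.2) and the definition of $\hat\tau_n$ give
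$$(1-\varepsilon/3)\,nL_\gamma(\Pi_{\hat\tau_n})\le(1+\varepsilon/3)\,nL_\gamma(\Pi_\tau)+4y/t\qquad\text{for all }\tau\in I_n .$$
The theorem follows, because $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$.

## 6. Proof of Theorem 2.3

We again begin in $\mathbb R^d$ at unit noise level, and write $r$ for $r_n(\Pi)$. Let $d_W$ be the quadratic Wasserstein distance. Then
$$\sqrt{L_1}=d_W(\mu_Z,\delta_{\theta_0}),\qquad r=d_W(\mu_0,\delta_{\theta_0}),\qquad\big|\sqrt{L_1}-r\big|\le d_W(\mu_Z,\mu_0).\tag{6.1}$$

A measure $\mu$ as in (4.1) satisfies the transportation inequality $d_W^2(\nu,\mu)\le2\,\mathrm{KL}(\nu,\mu)$ for all $\nu$ (see [4]). Apply it to $\mu_z$ and $\mu_{z'}$ in both orders and average. This gives
$$d_W^2(\mu_z,\mu_{z'})\le\langle z-z',f(z)-f(z')\rangle\le\|z-z'\|^2.\tag{6.2}$$

### 6.1. Lower bound

By (6.2) and Gaussian integration by parts,
$$\mathrm E_0d_W^2(\mu_Z,\mu_0)\le\mathrm E_0\langle Z,f(Z)\rangle=\mathrm E_0\operatorname{tr}\Sigma\le\mathrm E_0L_1 .$$
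Together with (6.1) this gives $r\le2(\mathrm E_0L_1)^{1/2}$.

### 6.2. Upper bound

Let $\bar\mu$ be $\mu_0$ translated to have mean zero, with density $e^{-U}$ on a linear subspace. Its second moment is at most $r^2$. Define $\Lambda(z)=\log\int e^{\langle z,y\rangle}\bar\mu(dy)$. Then $\mathrm{KL}(\mu_0,\mu_z)=\Lambda(z)$, so that $d_W^2(\mu_z,\mu_0)\le2\Lambda(z)$.

For $w=(y+2y')/3$ we have
$$U(w)\le\tfrac13U(y)+\tfrac23U(y')-\tfrac19\|y-y'\|^2,\qquad\tfrac12\|w\|^2\le\|y'\|^2+\tfrac19\|y-y'\|^2,$$
where the first inequality is the strong convexity of $U$. Consequently,
$$\langle z,w\rangle-\tfrac12\|w\|^2-U(w)\ge\tfrac13\big[\langle z,y\rangle-U(y)\big]+\tfrac23\big[\langle z,y'\rangle-\tfrac32\|y'\|^2-U(y')\big].$$
The Prékopa–Leindler inequality (see [6]), followed by Jensen's inequality, yields
$$\int e^{\langle z,w\rangle-\|w\|^2/2}\bar\mu(dw)\ge e^{\Lambda(z)/3}\Big(\int e^{\langle z,y\rangle-3\|y\|^2/2}\bar\mu(dy)\Big)^{2/3}\ge e^{\Lambda(z)/3-r^2}.$$
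At $z=Z$ the left side has expectation one. Hence $\mathrm E_0\Lambda(Z)\le3r^2$, and (6.1) gives
$$\mathrm E_0L_1\le(1+\sqrt6)^2r^2\le12r^2 .$$

### 6.3. Infinite dimension

Truncate to the first $d$ coordinates. The quantities $r$ converge by dominated convergence, and the losses $L_1$ converge in probability by Lemma A.1. By (6.2) the truncated variables $\sqrt{L_1}$ are 1-Lipschitz functions of $Z$. Their second moments are bounded by Section 6.2, and hence so are their fourth moments. Therefore the expectations of $L_1$ converge, and both inequalities pass to the limit.

## 7. Proof of Theorem 2.4

We work at unit noise level and construct one scale family that imitates many different point masses. Let $M=\lfloor(\sqrt n/2)^{1/4}\rfloor\ge16$ and $a^2=(\log M)/4$. For $p$ in the probability simplex of $\mathbb R^M$ write $\bar p=\sum_iip_i$, and let $e_1,\ldots,e_M$ be the vertices. Give $(u,p)$, with $u\in\mathbb R$, the log-concave density proportional to
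$$\exp\Big(-M^2\Big[(u-\bar p)^2+\sum_ii^2p_i\Big]\Big).$$
Let $\Pi$ be the law of $W=(\sqrt n+M^3u,\ ap)\in\mathbb R^{1+M}$. For $j=1,\ldots,M$ put
$$\tau_j=\frac{\sqrt n}{\sqrt n+2jM^3}\in[1/2,1],\qquad\theta^j=(\sqrt n,\ \tau_jae_j).$$
Let $\Theta$ consist of the $\theta^j$. At the original noise level their norms are at most 2.

Fix $\theta_0=\theta^j$ and set $w=M^3(u-2j)$. Then
$$\|\tau_jW-\theta_0\|^2=\tau_j^2\big(w^2+a^2\|p-e_j\|^2\big).$$
We use the identity
$$(2j-\bar p)^2+\sum_ii^2p_i=2j^2+(\bar p-j)^2+\sum_i(i-j)^2p_i .$$
It shows that under the noise-free posterior for $\Pi_{\tau_j}$ the pair $(w,p)$ has density proportional to
$$\exp\big(-U(p)-c(p)w-(\tau_j^2/2+M^{-4})w^2\big),$$
where $c(p)=2(2j-\bar p)/M\in[-4,4]$ and
$$U(p)=M^2\Big[(\bar p-j)^2+\sum_i(i-j)^2p_i\Big]+\tfrac12\tau_j^2a^2\|p-e_j\|^2 .$$
Given $p$, the variable $w$ is normal with universally bounded mean and variance. Integrating it out multiplies $e^{-U(p)}$ by a factor between two positive universal constants.

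The function $U$ is convex and $U(e_j)=0$. Contracting the simplex towards $e_j$ by a factor $1/2$ therefore shows that $\int e^{-U/2}\le2^{M-1}\int e^{-U}$. By Jensen's inequality, $U$ has mean at most $2M$ under the density proportional to $e^{-U}$. Since
$$\|p-e_j\|^2\le2(1-p_j)\le2U(p)/M^2,$$
we obtain $r_n^2(\Pi_{\tau_j})\lesssim1+a^2/M\lesssim1$. Theorem 2.3 now gives the first assertion.

For $i\ne j$ we have $a^2/2\le\|\theta^i-\theta^j\|^2\le2a^2$. The Kullback–Leibler divergences between the corresponding laws of $X$ are thus at most $(\log M)/4$. By Fano's inequality, every estimator has squared error at least $a^2/8$ with probability at least $1/2$, for some $j$. As $a^2\gtrsim\log n$, the second assertion follows on returning to the original noise level.

## 8. Proof of Theorem 2.5

Put $b=\eta/212$, $L=L_\gamma(\Pi_\lambda)$ and $C=C_\gamma(\Pi_\lambda)-D(\theta_0)$. Define
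$$J_+=\int e^{-bC+b(1-\eta)nL}\,d\pi,\qquad J_-=\int e^{bC-b(1+\eta)nL}\,d\pi .$$
By (2.2) and Theorem 2.1 with $t=\pm2b$, both have expectation at most 2. So both are at most $e^x$ with probability at least $1-4e^{-x}$.

The normalizing constant $J=\int e^{-bC}d\pi$ satisfies $0<J\le J_+$, so $\hat\pi$ is well defined. Jensen's inequality gives
$$b(1-\eta)\,n\int L\,d\hat\pi\le\log(J_+/J).$$
By the Cauchy–Schwarz and Jensen inequalities, for every $\rho$,
$$JJ_-\ge\Big(\int e^{-b(1+\eta)nL/2}\,d\pi\Big)^2\ge\exp\Big(-b(1+\eta)\,n\int L\,d\rho-2\,\mathrm{KL}(\rho,\pi)\Big).$$
These two displays give the first assertion.

For the second, take $\pi$ uniform. On the same event both integrands are at most $Me^x$ for every $\lambda$. That is,
$$(1-\eta)nL-\frac{x+\log M}b\le C\le(1+\eta)nL+\frac{x+\log M}b .$$
Use the left inequality at $\hat\lambda$ and the right inequality at a minimizer of $L$.

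## Appendix

We take the noise level equal to one. A log-concave measure on $\ell^2$ has finite moments of all orders [5]. By the Cameron–Martin theorem, the laws of $X$ for different parameters in $\ell^2$ are equivalent to each other, and hence to any mixture of them.

**Lemma A.1.** *Let $\Pi$ be log-concave and let $P_d$ be the projection on the first $d$ coordinates. The quantities $L_\gamma$ and $\Delta$ computed from $X_1,\ldots,X_d$, the truth $P_d\theta_0$ and the image of $\Pi$ under $P_d$ converge in $\mathrm P_0$-probability to $L_\gamma(\Pi)$ and $\Delta(\Pi)$.*

*Proof.* Consider first the joint law under which $\theta\sim\Pi$ and $X=\theta+Z$. The variables $P_d\theta$, $\|P_d\theta\|^2$ and $\langle X,P_d\theta\rangle$ converge in $L^1$ to $\theta$, $\|\theta\|^2$ and $\langle X,\theta\rangle$. By martingale convergence, their conditional expectations given $X_1,\ldots,X_d$ converge in $L^1$ to the conditional expectations of the limits given $X$.

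These conditional expectations are the truncated and the full posterior moments. They are functions of $X$, so by equivalence they also converge in $\mathrm P_0$-probability. Finally, $L_\gamma$ and
$$\Delta=\int\langle X,\theta\rangle\,\Pi(d\theta\mid X)-\langle\theta_0,\hat\theta\rangle-\langle Z,\theta_0\rangle-s^2$$
are continuous functions of these moments, of $\theta_0$ and of $\langle Z,\theta_0\rangle$. The truncations of the last two converge as well. □

**Lemma A.2.** *Let $\Pi$ be log-concave. Almost surely, $\Pi_\tau(\cdot\mid X)$ is defined for all $\tau>0$, and $C_\gamma(\Pi_\tau)$, $L_\gamma(\Pi_\tau)$ and $\Delta(\Pi_\tau)$ are continuous in $\tau$.*

*Proof.* By dominated convergence it suffices to show that, for every integer $m$, the function
$$w\mapsto\big(1+\|w\|^2+|\langle X,w\rangle|\big)\sup_{0\le\tau\le m}e^{\tau\langle X,w\rangle-\tau^2\|w\|^2/2}$$
is almost surely $\Pi$-integrable. By equivalence we may take $\theta_0=0$. With $\varphi$ the standard normal density, the expectation of this function at $w$ is
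$$\int\big(1+\|w\|^2+\|w\||y|\big)\sup_{0\le u\le m\|w\|}\varphi(y-u)\,dy\le K_m(1+\|w\|)^3 .$$
The right side is $\Pi$-integrable, and Fubini's theorem finishes the proof. □

## References

[1] Agapiou, S., and Savva, A. Adaptive inference over Besov spaces in the white noise model using $p$-exponential priors. arXiv:2209.06045.

[2] Ando, T. Bayesian predictive information criterion for the evaluation of hierarchical Bayesian and empirical Bayes models. *Biometrika 94* (2007).

[3] Bellec, P. C., and Zhang, C.-H. Second order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist. 49* (2021). arXiv:1811.04121.

[4] Bobkov, S. G., and Ledoux, M. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal. 10* (2000).

[5] Borell, C. Convex measures on locally convex spaces. *Ark. Mat. 12* (1974).

[6] Brascamp, H. J., and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal. 22* (1976).

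[7] Catoni, O. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes Monograph Series 56, 2007.

[8] Donoho, D. L., and Johnstone, I. M. Minimax estimation via wavelet shrinkage. *Ann. Statist. 26* (1998).

[9] Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal. 23* (2013).

[10] van Erven, T., Grünwald, P., and de Rooij, S. Catching up faster by switching sooner. *J. R. Stat. Soc. Ser. B 74* (2012).

[11] Ghosh, S., Ignatiadis, N., Koehler, F., and Lee, A. Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

[12] Guan, Q. A note on Bourgain's slicing problem. arXiv:2412.09075.

[13] Kneip, A. Ordered linear smoothers. *Ann. Statist. 22* (1994).

[14] Leung, G., and Barron, A. R. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory 52* (2006).

[15] Li, K.-C. Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist. 14* (1986).

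[16] Ramer, R. On nonlinear transformations of Gaussian measures. *J. Funct. Anal. 15* (1974).

[17] Rousseau, J., and Szabó, B. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist. 45* (2017).

[18] Sniekers, S., and van der Vaart, A. Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Stat. 9* (2015).

[19] Spiegelhalter, D. J., Best, N. G., Carlin, B. P., and van der Linde, A. Bayesian measures of model complexity and fit. *J. R. Stat. Soc. Ser. B 64* (2002).

[20] Stein, C. M. Estimation of the mean of a multivariate normal distribution. *Ann. Statist. 9* (1981).

[21] Szabó, B. T., van der Vaart, A. W., and van Zanten, J. H. Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat. 7* (2013), 991–1018.

[22] Verdú, S. Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory 56* (2010).

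[23] Wahba, G. A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist. 13* (1985).
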